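# A Cube-Root Law for Learning Switched Linear Systems with Hidden Exogenous Switching and Distinct Mode Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much input-output data is needed to learn a switched linear system when neither its state nor its switching signal is observed. A mixture of linear systems is the case in which the mode never changes along a trajectory. We assume Gaussian inputs that are independent of the switching and the noise, a subgaussian bound on the outputs, and a fixed number of modes with separated direct gains and frequencies at least $p$. The switching is otherwise arbitrary, with a known minimum dwell time $\tau\ge1$.

We give a moment-based estimator for the Markov parameters of all mode sequences of length at most $L$ and frequency at least $p$. At constant accuracy it needs $\exp\big(O((L/\tau)^{1/3}\ln^{2/3}(1/p))\big)$ samples, up to polynomial factors. We prove a lower bound with the same exponent for three modes and $e^{-c_0L/\tau}\le p\le L^{-10}$. In particular, without a dwell time, systems of order $n$ with a given well-conditioned Hankel matrix, whose mode sequences have length at most $2n+1$ and inverse-polynomial frequency, take $\exp(\Theta(n^{1/3}\ln^{2/3}n))$ samples in the worst case. Polynomially many suffice when the switching is observed.

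## 1 Introduction

A patient, a machine or a cell may respond to inputs according to one of a few linear models, and the record seldom says which model is in force. If each source keeps one model throughout, the data form a mixture of linear systems. Rui and Dahleh (2024) learn such a mixture by cutting $N$ trajectories of length $T$ into windows of length $L$ and pooling Hermite moments of the windows.

Their estimator never uses the fact that two windows of one trajectory share a model. This suggests asking how long a source really has to stay with one model. Once the model changes inside a window, the state carries the effect of one model into the next. With $K$ models, a window can follow any of $K^L$ sequences, and noise prevents us from reading off which.

In this paper we determine the cost of these hidden changes. Let $\tau\ge 1$ be the minimum time between switches. We assume Gaussian inputs independent of the switching and the noise, subgaussian outputs, and a fixed number of frequently visited modes with separated direct gains. The goal is to estimate the Markov parameters of all mode sequences with frequency at least $p_{\min}$. At constant accuracy, and for $e^{-c_0L/\tau}\le p_{\min}\le L^{-10}$, the amount of data required satisfies
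$$\ln (NT)\asymp (L/\tau)^{1/3}\,\ln^{2/3}(1/p_{\min}).$$
The upper bound needs no stochastic model of the switching and no knowledge of the noise law. The lower bound holds already with three modes and white Gaussian noise.

The main tool is a polynomial in one input and one output that acts, in expectation, as the indicator of the hidden mode. These polynomials can be multiplied across time without bias, although the samples are coupled by an unknown state. This reduces identification to a form of noisy population recovery.

Section 2 gives the model and Section 3 the estimator. Section 4 states the upper bound, its consequence for state-space realization, and the lower bound. All proofs are in the Appendix.

### 1.1 Related Work

**Mixtures of regressions and of linear systems.** Chen and Poor (2022), Bakshi et al. (2023) and Rui and Dahleh (2024, 2025) assume that each trajectory comes from a single system. The use of Stein's identity to obtain moments of regression coefficients is standard (Janzamin et al., 2014; Yi et al., 2016), as is the recovery of scalar atoms from moment matrices (Lindsay, 1989). Diakonikolas and Kane (2024) learn the law of a noisy mixture of regressions in time polynomial in the number of components. Applied to our windows, such a method would face up to $K^L$ components, and it would not say which mode sequence produced each one.

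**Switched systems.** Sarkar et al. (2019) and Rácz et al. (2025) give finite-sample bounds for switched systems with hidden state. Both assume an observed i.i.d. switching signal. Rácz et al. report that they know of no consistency result without some knowledge of that signal. Work on hidden switching has largely treated autoregressive models, in which the regressors are observed (Lauer and Bloch, 2019; Hojjatinia et al., 2019), or has studied identifiability (Balsells-Rodas et al., 2026). Our realization step is the reduced-basis Ho-Kalman algorithm used by Rácz et al.

**Population recovery.** In noisy population recovery, one estimates a distribution on strings of length $d$ after each symbol has passed through a known memoryless channel. Polyanskiy et al. (2017) and De et al. (2017) showed that accuracy $\delta$ costs $\exp(\Theta(d^{1/3}\ln^{2/3}(1/\delta)))$ samples when $\delta$ is not exponentially small. The form of our exponent is theirs. We also borrow three devices:

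- extrapolation from a short arc of the unit circle (Borwein and Erdélyi, 1997), which we implement with Carleman's formula (see Aizenberg, 1993);
- the prefix search of Dvir et al. (2012);
- signed measures supported near the squares (Špalek, 2008).

The population recovery theorems do not apply here directly. Our channel is the unknown system, and its memory is what we want to learn. The new steps are the product identity of Lemma A.2, which removes the effect of this memory on the mode indicators, and a pair of systems for which the resulting exponent cannot be improved.

## 2 Setup

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, $A'$ for the transpose, $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_n(A)$ for the $n$-th singular value. A *word* is a finite string over $[K]$. The probabilists' Hermite polynomials $\mathrm{He}_j$ satisfy
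$$\mathbb E[\mathrm{He}_j(u)Q(u)]=\mathbb E[Q^{(j)}(u)]\tag{2.1}$$
for $u\sim\mathcal N(0,1)$ and every polynomial $Q$. The symbol $c_*$ denotes a positive constant that depends only on $K$ and on the separation $\Delta$ defined below. Its value may change between occurrences.

### 2.2 Model

**Switched system.** We observe the inputs $u_{i,t}\in\mathbb R^m$ and outputs $y_{i,t}\in\mathbb R^q$ of $N\ge1$ trajectories at times $t=0,\dots,T-1$. Dropping the index $i$, each trajectory obeys
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+\xi_t,\qquad y_t=C_{s_t}x_t+D_{s_t}u_t+\eta_t.\tag{2.2}$$
The state $x_t\in\mathbb R^n$, the noises $\xi_t,\eta_t$ and the mode $s_t\in[K]$, where $K\ge2$, are all hidden.

The Markov parameter of a word $w=w_1\cdots w_\ell$ is
$$g(w)=D_{w_1}\quad(\ell=1),\qquad g(w)=C_{w_\ell}A_{w_{\ell-1}}\cdots A_{w_2}B_{w_1}\quad(\ell\ge2).$$
Thus $g(s_t\cdots s_{t+\ell-1})$ is the coefficient of $u_t$ in $y_{t+\ell-1}$.

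Fix $L\le T$. Windows are indexed by $\mathcal I=[N]\times\{0,\dots,T-L\}$, so there are
$$M=N(T-L+1)$$
of them. The *frequency* $p(w)$ of a word of length $\ell\le L$ is the fraction of pairs $(i,t)\in\mathcal I$ with $s_{i,t}\cdots s_{i,t+\ell-1}=w$.

A *switching time* is a position whose letter differs from the previous letter. For an integer $\tau\in[L]$, a signal or word is *admissible* if any two of its switching times differ by at least $\tau$. When $\tau=1$, every signal is admissible.

**Remark 2.1.** Models without a mode-dependent direct term fit (2.2) after a shift.

- Suppose $C$ and $D$ are common to all modes and $D$ is known. The output $y_{t+1}-Du_{t+1}$ then has direct gains $CB_k$.
- Suppose only $A$ switches, $D=0$, and $CB$ is known. Take the state $x_{t+1}-Bu_t$, the mode $s_{t+1}$ and the output $y_{t+2}-CBu_{t+1}$. The resulting matrices are $(A_k,A_kB,CA_k,CA_kB)$.

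**Objective.** Given a threshold $p_{\min}$, we want to find every word of length at most $L$ with $p(w)\ge p_{\min}$ and to estimate its Markov parameter.

### 2.3 Assumptions

**Distributional assumptions.**

**(A1)** The inputs are i.i.d. $\mathcal N(0,I_m)$ and independent of the collection of all initial states and noises. The switching signals are fixed and admissible.

The noises may be biased and dependent over time. Random switching that is independent of the inputs is covered by conditioning on it.

**(A2)** There is a $\Gamma>0$ such that, for each trajectory and each set $J$ of times,
$$\mathbb E\exp\Big(\Gamma^{-2}\sum_{t\in J}\|y_t\|_2^2\Big)\le2^{|J|}.$$

This holds, with $\Gamma$ independent of $T$, for a uniformly exponentially stable system with bounded initial state and bounded or white Gaussian noise. In that case the outputs are a bounded sequence plus a Gaussian sequence with bounded covariance operator. We measure outputs in units of $\Gamma$, so that $\Gamma=1$ from now on.

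**Mode assumptions.**

**(A3)** Every mode has $p(k)\ge p_{\min}$. For known unit vectors $v_u$ and $v_y$, the *gains* $d_k=v_y'D_kv_u$ satisfy $d_{k+1}-d_k\ge\Delta>0$.

The modes are thus numbered by increasing gain. The gains themselves are unknown. If the matrices $D_k$ are distinct, almost every pair $v_u,v_y$ gives some $\Delta>0$.

## 3 Method

If the switching were known, we would estimate $p(w)g(w)$ by averaging $y_{i,t+\ell-1}u_{i,t}'$ against the indicator that window $(i,t)$ starts with $w$. Algorithm 1 replaces this indicator by a signed weight $\widehat\Psi_{i,t}(w)$ computed from the data. A prefix is at least as frequent as the whole word, so frequent words can be found one letter at a time.

> **Algorithm 1: Hidden-Switching Estimator**
>
> **Input:** the trajectories, $K$, $L$, $\tau$, $v_u$, $v_y$, $p_{\min}$ and an accuracy $\varepsilon$.
>
> **Output:** a list of words with estimates $\hat p(w)$ and $\hat g(w)$.
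>
> 1. Estimate the gains and draw the pairs $(z_{i,t},W_{i,t})$ as in Section 3.1.
> 2. Keep the empty word.
> 3. For $\ell=1,\dots,L$, and for each admissible word $w$ of length $\ell$ that extends a kept word by one letter, compute
> $$\hat p(w)=\frac1M\sum_{(i,t)\in\mathcal I}\widehat\Psi_{i,t}(w),\qquad \widehat G(w)=\frac1M\sum_{(i,t)\in\mathcal I}\widehat\Psi_{i,t}(w)\,y_{i,t+\ell-1}u_{i,t}'.$$
> If $\hat p(w)\ge p_{\min}/2$, keep $w$ and report $\hat p(w)$ and $\hat g(w)=\widehat G(w)/\hat p(w)$.

### 3.1 Weights for Hidden Words

**Estimating the gains.** Put $\bar u_t=v_u'u_t$ and $\bar y_t=v_y'y_t$. Then $\bar y_t$ equals $d_{s_t}\bar u_t$ plus a term independent of $\bar u_t$. By (2.1),
$$\hat\mu_j=\frac1M\sum_{(i,t)\in\mathcal I}\frac{\bar y_{i,t}^{\,j}\,\mathrm{He}_j(\bar u_{i,t})}{j!}$$
has mean $\sum_kp(k)d_k^j$. Form the matrices $\widehat V_0=(\hat\mu_{j+l})$ and $\widehat V_1=(\hat\mu_{j+l+1})$ for $0\le j,l<K$. Our estimates $\hat d_1<\dots<\hat d_K$ are the eigenvalues of $\widehat V_0^{-1}\widehat V_1$. The algorithm aborts if $\widehat V_0$ is not positive definite or two eigenvalues coincide.

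**Indicators of one mode.** To a polynomial $f(x)=\sum_jf_jx^j$ we associate
$$\phi_f(u,y)=\sum_jf_j\,\frac{y^j\,\mathrm{He}_j(u)}{j!}.$$
Then $\phi_f(\bar u_t,\bar y_t)$ has mean $f(d_{s_t})$, so a Lagrange polynomial gives an unbiased mode indicator.

Unbiasedness alone is not enough. The input $u_t$ also drives later outputs, and multiplying by such an output creates cross terms. Lemma A.1 shows that the cross terms are proportional to derivatives of $f$ at the gain. We therefore use polynomials that are flat at every gain:
$$P_k(x)=P\Big(\prod_{l\ne k}\frac{x-d_l}{d_k-d_l}\Big),\qquad P(x)=10x^3-15x^4+6x^5.$$
We have $P_k(d_l)=\mathbf 1\{k=l\}$, and the first two derivatives of $P_k$ vanish at each $d_l$. Write $\phi_k=\phi_{P_k}$, and let $\hat\phi_k$ be the same function built from the estimated gains.

**Checkpoints.** With a dwell time, it suffices to test a few positions. For an admissible word $w$ of length $\ell$, let $J(w)\subseteq[\ell]$ contain $1$, $\ell$, the multiples of $\tau$, and both $j$ and $j+1$ whenever $w_j\ne w_{j+1}$. These positions determine $w$ among admissible words (Lemma A.3). There are at most $h=7L/\tau$ of them.

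**Combining the indicators.** A plain product of $h$ indicators can have variance exponential in $h$. We use instead
$$\widehat\Psi_{i,t}(w)=\operatorname{Re}\Big[W_{i,t}\prod_{j\in J(w)}\Big(z_{i,t}+(1-z_{i,t})\,\hat\phi_{w_j}(\bar u_{i,t+j-1},\bar y_{i,t+j-1})\Big)\Big].\tag{3.1}$$
With the true gains, the product has mean $z^r$, where $r$ is the number of checkpoints at which the window disagrees with $w$. Its variance is small when $z$ lies on the unit circle near $1$. The factor $W$ extrapolates from such points to $z=0$, where $z^r=\mathbf 1\{r=0\}$.

Set
$$\lambda=\ln\frac{8}{\varepsilon p_{\min}},\qquad\theta=\min\{1,(\lambda/h)^{1/3}\},\qquad\kappa=\theta^2h=\min\{h,\ h^{1/3}\lambda^{2/3}\}.\tag{3.2}$$
If $\lambda\ge h$, take $z_{i,t}=0$ and $W_{i,t}=1$. Otherwise, for each window independently, draw $\omega$ uniformly from $(-\theta,\theta)$ and take
$$z=e^{\mathrm i\omega},\qquad W=\frac\theta\pi\exp\Big(\lambda\Big(\frac\pi\theta-1\Big)+\frac{\mathrm i\lambda}{\theta}\ln\frac{\sin((\theta+\omega)/2)}{\sin((\theta-\omega)/2)}\Big).\tag{3.3}$$

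## 4 Analysis

Our first result bounds the number of windows that Algorithm 1 needs.

**Theorem 4.1.** *Assume (A1)–(A3). Let $\varepsilon,\delta\in(0,1)$, and let $\kappa$ be given by (3.2) with $h=7L/\tau$. Suppose that*
$$N(T-L+1)\ \ge\ c_*\,\frac{L^2m}{\varepsilon^2\delta^2p_{\min}^5}\,e^{c_*\kappa}.\tag{4.1}$$
*Then, with probability at least $1-\delta$, Algorithm 1 reports every word of length at most $L$ with $p(w)\ge p_{\min}$, and every reported word satisfies*
$$\|\hat g(w)-g(w)\|_F\le\varepsilon,\qquad|\hat p(w)-p(w)|\le\varepsilon p_{\min}/4.$$
*On the same event, the algorithm examines at most $4KL/p_{\min}$ words, each in one pass over the data.*

To obtain state-space matrices, choose $n$ pairs consisting of a word $\beta$ and an output coordinate. Let $O\in\mathbb R^{n\times n}$ collect the corresponding rows of $C_{\beta_{|\beta|}}A_{\beta_{|\beta|-1}}\cdots A_{\beta_1}$. For each mode $k$, choose $n$ pairs consisting of a word $\alpha$ and an input coordinate. Let $R_k$ collect the corresponding columns of $A_{\alpha_{|\alpha|}}\cdots A_{\alpha_2}B_{\alpha_1}$. The entries of
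$$H_k=OR_k,\qquad H_k^A=OA_kR_k,\qquad H_k^B=OB_k,\qquad H_k^C=C_kR_k,\qquad D_k$$
are entries of the Markov parameters of $\alpha\beta$, $\alpha k\beta$, $k\beta$, $\alpha k$ and $k$, respectively. We call these the *Hankel words*.

A span-reachable and observable system admits a choice with $H_k$ invertible and $|\alpha|,|\beta|\le n$, so that $L=2n+1$ is enough (see Rácz et al., 2025).

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose we are given a choice whose Hankel words have length at most $L$ and frequency at least $p_{\min}$. Suppose that $\sigma_n(H_k)\ge\sigma$ for all $k$, where $\sigma\in(0,1]$, and that $\varepsilon\le\sigma/(2n)$. Then, with probability at least $1-\delta$, for every $k$ the plug-in estimates*
$$\widehat H_k^A\widehat H_k^{-1},\qquad\widehat H_k^B,\qquad\widehat H_k^C\widehat H_k^{-1},\qquad\hat g(k)$$
*are within $4n^2\varepsilon/\sigma^2$ in spectral norm of $OA_kO^{-1}$, $OB_k$, $C_kO^{-1}$ and $D_k$, respectively.*

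The next theorem shows that the exponent in (4.1) cannot be improved.

**Theorem 4.3.** *There are universal constants $c,c_0,L_0>0$ with the following property. Let $L\ge L_0$, $\tau\in[L]$ and $T\ge2L$, and suppose that*
$$e^{-c_0L/\tau}\le p_{\min}\le L^{-10},\qquad\frac{100}{p_{\min}}\le M\le\exp\Big(c\,(L/\tau)^{1/3}\ln^{2/3}\frac1{p_{\min}}\Big).$$

*(a) For every estimator there are an instance and a word $w$ such that $p(w)\ge p_{\min}$ and the error in $g(w)$ is at least $1/4$ with probability at least $1/3$. The instance satisfies (A1)–(A3) with $K=3$, $m=q=1$ and $\Delta=1/8$. It is stable under arbitrary switching, and its only noise is white Gaussian measurement noise.*

*(b) If $\tau=N=1$ and $L=2n+1$, the instance can be taken to have order $n$, with a known choice of Hankel words that all have frequency at least $p_{\min}$ and give $\sigma_n(H_k)=1/4$. Moreover, $g(w)$ is an entry of $OB_3$.*

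The constants are chosen so that the upper limit on $M$ is at least $p_{\min}^{-3}$. The lower limit on $M$ serves only to let the required words occur often enough.

Theorem 4.1 is proved in Section A.1. The variance of the product in (3.1) is $e^{O(\theta^2h)}$, and extrapolation from the arc costs $e^{O(\lambda/\theta)}$. Balancing the two gives the cube root.

Theorem 4.3 is proved in Section A.3. It uses a delay line that changes the sign of its contents at each visit to one of the modes. The output reveals the product of an unknown sign and the parity of the number of visits. The switching signal is chosen so that the data say almost nothing about this parity.

**Interpretation of results.** If the switching is observed, the true indicator can serve as the weight, and the same proof gives (4.1) without the factor $e^{c_*\kappa}$. That factor is the price of hiding the signal.

For constant $m$, $\delta<1/3$ and $\varepsilon<1/4$, the logarithms of the two bounds agree up to constants throughout the range of Theorem 4.3. They depend on $N$ and $T$ only through the number of windows. Four cases are worth recording, each under (A1)–(A3) with $K$ and $\Delta$ fixed.

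1. *Mixtures.* For constant signals we may take $\tau=L$, so $\kappa\le7$. After shifting the outputs by one step, this covers the model of Rui and Dahleh (2024) at rate $M^{-1/2}$, with no truncation bias. We need distinct first Markov parameters, whereas they need linearly independent impulse responses. Neither condition implies the other. Here $p(k)$ is the realized share of trajectories from system $k$.
2. *Slow switching.* For $p_{\min}=L^{-10}$, polynomially many samples suffice in the worst case exactly when $\tau\gtrsim L/\ln L$. A window may thus contain logarithmically many switches at polynomial cost.
3. *No dwell time.* Let $\tau=1$ and $L=2n+1$, with $m$, $1/\sigma$, $1/\varepsilon$ and $1/p_{\min}$ polynomial in $n$. Then $\exp(O(n^{1/3}\ln^{2/3}n))$ samples give a realization. By Theorem 4.3(b), this is optimal at $p_{\min}=L^{-10}$.
4. *Exponentially rare words.* If $p_{\min}=e^{-\Theta(L)}$, as is typical of i.i.d. switching, then (4.1) is $m\,\mathrm{poly}(1/p_{\min})/(\varepsilon\delta)^2$. Hiding the signal then costs only a polynomial factor.

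We have not optimized the polynomial factors or the dependence on $K$ and $\Delta$, which enters the exponent. The results do not cover state-dependent switching or modes with equal gains, and Corollary 4.2 takes the choice of Hankel words as given.

## References

L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

A. Bakshi, A. Liu, A. Moitra, and M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. *ICML*, 2023.

C. Balsells-Rodas, T. Matsui, P. A. M. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal*, 46, 1997.

Y. Chen and H. V. Poor. Learning mixtures of linear dynamical systems. *ICML*, 2022.

A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv preprint, 2017.

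I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. *ITCS*, 2012.

S. Hojjatinia, C. M. Lagoa, and F. Dabbene. Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713, 2019.

M. Janzamin, H. Sedghi, and A. Anandkumar. Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863, 2014.

F. Lauer and G. Bloch. *Hybrid System Identification*. Springer, 2019.

B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 17, 1989.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

D. Rácz, M. Petreczky, and B. Daróczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766, 2025.

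M. Rui and M. A. Dahleh. Finite sample analysis of tensor decomposition for learning mixtures of linear systems. arXiv:2412.10615, 2024.

M. Rui and M. A. Dahleh. Learning clusters of partially observed linear dynamical systems. arXiv:2507.17638, 2025.

T. Sarkar, A. Rakhlin, and M. A. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617, 2019.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

X. Yi, C. Caramanis, and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749, 2016.

## Appendix A

Order the pairs $(i,t)$ lexicographically. Let $\mathcal F_{i,t}$ be generated by all initial states and noises, together with the inputs and the draws $(z,W)$ whose index precedes $(i,t)$. Given $\mathcal F_{i,t}$, the outputs in window $(i,t)$ are affine functions of the inputs in that window.

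If a word $w$ of length $\ell$ occurs at time $t$, then (A2) and Jensen's inequality give
$$\|g(w)\|_F^2\le\mathbb E\|y_{t+\ell-1}\|_2^2\le\ln2<1.\tag{A.1}$$
In particular, $|d_k|\le1$ for every $k$.

### A.1 Proof of Theorem 4.1

The lemmas used here are proved in Section A.4. Fix an admissible word $w$ of length $\ell\le L$. Let $\Psi_{i,t}(w)$ be the weight (3.1) built from the true gains, and put
$$F_{i,t}=(1,\ y_{i,t+\ell-1}u_{i,t}'),\qquad Z_{i,t}=\Psi_{i,t}(w)F_{i,t},\qquad\bar Z(w)=\frac1M\sum_{\mathcal I}Z_{i,t}.$$
We give such pairs the Euclidean norm.

**Bias.** Let $v=s_{i,t}\cdots s_{i,t+\ell-1}$, and let $r$ count the checkpoints of $w$ at which $v$ and $w$ differ. By Lemma A.2,
$$\mathbb E[Z_{i,t}\mid\mathcal F_{i,t}]=\operatorname{Re}\mathbb E[Wz^r]\cdot(1,g(v)).\tag{A.2}$$
By Lemma A.3, $r=0$ exactly when $v=w$. Lemma A.4 and (A.1) then show that the two components of $\mathbb E\bar Z(w)$ are within $e^{-\lambda}=\varepsilon p_{\min}/8$ of $p(w)$ and $p(w)g(w)$.

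**Variance.** The right side of (A.2) is deterministic. Also, $Z_{i,t}$ is $\mathcal F_{i',t'}$-measurable if $i'>i$, or if $i'=i$ and $t'\ge t+L$. Hence each term is uncorrelated with all but at most $2L$ terms. By Lemma A.6,
$$\mathbb E\|\bar Z(w)-\mathbb E\bar Z(w)\|^2\le c_*Lm\,e^{c_*\kappa}/M.$$

**Estimated gains.** Let $\nu=\max_k|\hat d_k-d_k|$. Let $\bar U(w)$ be the average over $\mathcal I$ of the envelopes $U_{i,t}$ in Lemma A.6. If $\nu\le\Delta/4$, that lemma gives
$$\|(\hat p(w),\widehat G(w))-\bar Z(w)\|\le h\nu\,\bar U(w),\qquad\text{where}\quad\mathbb E\bar U(w)^2\le c_*m\,e^{c_*\kappa}.$$
The first bound holds pointwise, so the gains may be estimated from the same data.

**Union bound.** Let $\mathcal W$ be the set of admissible words of length at most $L$ obtained by adding one letter to the empty word or to a word of frequency at least $p_{\min}/4$. This set is deterministic, and $|\mathcal W|\le4KL/p_{\min}$.

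By Lemma A.5 and Markov's inequality, the following hold together with probability at least $1-\delta$: we have $\nu\le\Delta/4$, and for all $w\in\mathcal W$,
$$\nu\le\frac{c_*}{p_{\min}\sqrt{M\delta}},\qquad\|\bar Z(w)-\mathbb E\bar Z(w)\|^2\le\frac{c_*L^2m\,e^{c_*\kappa}}{Mp_{\min}\delta},\qquad\bar U(w)^2\le\frac{c_*Lm\,e^{c_*\kappa}}{p_{\min}\delta}.$$
Since $h,\lambda\ge1$, we have $h\le\kappa^3\le6e^\kappa$. The two random errors therefore total at most
$$\frac{c_*L\sqrt m\,e^{c_*\kappa}}{\delta\,p_{\min}^{3/2}\sqrt M},$$
which is at most $\varepsilon p_{\min}/8$ when the constants in (4.1) are large enough. Thus, for all $w\in\mathcal W$,
$$|\hat p(w)-p(w)|\le\varepsilon p_{\min}/4,\qquad\|\widehat G(w)-p(w)g(w)\|_F\le\varepsilon p_{\min}/4.\tag{A.3}$$

**Search.** By (A.3) and induction on the length, every examined word lies in $\mathcal W$, and every kept nonempty word has frequency at least $p_{\min}/4$. If $p(w)\ge p_{\min}$, then every prefix of $w$ is admissible and at least as frequent, so $w$ is kept. For a kept word, (A.1) and (A.3) give
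$$\|\hat g(w)-g(w)\|_F=\frac{\|\widehat G(w)-\hat p(w)g(w)\|_F}{\hat p(w)}\le\frac{\varepsilon p_{\min}/2}{p_{\min}/2}=\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Corollary 4.2

By (A.1), each of $H_k,H_k^A,H_k^B,H_k^C$ has norm at most $n$. On the event of Theorem 4.1, each is estimated within $n\varepsilon$. Hence $\|\widehat H_k^{-1}\|_2\le2/\sigma$. For $Y\in\{H_k^A,H_k^C\}$,
$$\widehat Y\widehat H_k^{-1}-YH_k^{-1}=(\widehat Y-Y)\widehat H_k^{-1}+YH_k^{-1}(H_k-\widehat H_k)\widehat H_k^{-1}.$$
This has norm at most $2n\varepsilon/\sigma+2n^2\varepsilon/\sigma^2\le4n^2\varepsilon/\sigma^2$. Finally, $H_k^AH_k^{-1}=OA_kO^{-1}$ and $H_k^CH_k^{-1}=C_kO^{-1}$. $\blacksquare$

### A.3 Proof of Theorem 4.3

**The systems.** We describe the outputs after multiplication by $4$. Let $n\ge2$, and let $S$ be the shift on $\mathbb R^n$, with $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. Define $\Sigma_\pm$ by
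$$A_1=S,\quad A_2=-S,\quad A_3=0,\quad B_3=e_1,\quad C_3=\pm e_n',\quad D_k=(k-1)/2,$$
with $B_k=0$ and $C_k=0$ for $k=1,2$. Take $x_0=0$, $\xi_t=0$ and i.i.d. $\eta_t\sim\mathcal N(0,1)$. Any product of $n$ state matrices is zero, so both systems are stable under arbitrary switching.

A *full gap* is a block of exactly $n-1$ letters from $\{1,2\}$ with a $3$ on each side. We have $y_t=D_{s_t}u_t+\eta_t$, except at a letter $3$ that closes a full gap. There the output has the additional term
$$\pm(-1)^{\text{number of 2's in the gap}}\,u_{t-n}.\tag{A.4}$$

For a fixed signal, the input-output matrix has norm at most $2$. The outputs are thus centered Gaussian with covariance at most $5I$. After division by $4$, the expectation in (A2) is at most $(1-10/16)^{-|J|/2}\le2^{|J|}$, and the gains have separation $1/8$.

**Random signals.** Put $\Lambda=\ln(1/p_{\min})$ and $a=\lfloor\Lambda/24\rfloor$. For $L_0$ large,
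$$a\ge\Lambda/48,\qquad20^{-a}\ge p_{\min}^{1/8}.$$
Each signal will follow a fixed template in which every full gap has $b\ge L/(12\tau)$ marked positions, called *slots*. If $c_0\le1/6$, then $L/\tau\ge6\Lambda$ and $b\ge11a$. We fill the slots at random as in Lemma A.8.

Since $NT\le2M$, that lemma bounds the total variation distance between the data under $\Sigma_+$ and $\Sigma_-$ by
$$4M\cdot2^{-a^{2/3}b^{1/3}/5}.$$
This is at most $0.1$ for $c$ small and $L_0$ large. The choice of $c$ works for every $c_0\le1/6$. We may therefore take $c_0\le(c/3)^3$ as well, which makes the upper limit on $M$ at least $p_{\min}^{-3}$.

**Template for (a).** Let $b=\lfloor L/(6\tau)\rfloor$ and $n=b(2\tau+1)+1$. Each trajectory repeats the block
$$3^\tau\,(1^\tau\ast2^\tau)^b,$$
where powers denote repetition and $\ast$ is a slot. In an unfinished final gap, replace $\ast$ by $1$. Every filling of the slots by letters from $\{1,2\}$ is admissible.

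The period is at most $L$, and $T-L+1>L$. Hence each position of the period starts at least $M/(2L)$ windows. In particular, every mode has frequency at least $1/(2L)\ge p_{\min}$.

The word $w^*=3(1^{\tau+1}2^\tau)^b3$ has length at most $L$, and $g(w^*)=\pm(-1)^{b\tau}$. Its number of occurrences dominates a binomial variable with mean at least $Mp_{\min}^{1/8}/(2L)$.

**Template for (b).** For every mode, choose the words $\alpha=3\,1^j$, and choose $\beta=1^j3$, for $0\le j<n$. Then $R_k=I$, and $O$ is plus or minus a permutation matrix. Thus $\sigma_n(H_k)=1$ before division by $4$. The word $w^*=3\,1^{n-1}3$ has $g(w^*)=\pm1$, which is an entry of $OB_3$.

Concatenate the $4n^2$ words $\alpha\beta$ and $\alpha k\beta$ into one block, of length at most $L^3$, and repeat this block. Declare all $b=n-1$ positions of every full gap to be slots.

Each listed word has at most two full gaps, and each of these contains at most one letter $2$. The word therefore survives the random filling with probability at least $(20^{-a}/n)^2$, independently across repetitions. The remaining Hankel words are subwords of the listed ones. Since $M\ge L^3$, the count of each Hankel word dominates a binomial variable with mean at least $Mp_{\min}^{1/4}/(2L^5)$.

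**Conclusion.** In both cases, $p_{\min}\le L^{-10}$ and $M\ge100/p_{\min}$ make each of these means at least $\max\{2Mp_{\min},50L^2\}$. At most $4L^2$ words are involved. By the Chernoff bound, all of them have frequency at least $p_{\min}$ except with probability $0.05$.

Choose the sign of the system uniformly at random. An estimate of $g(w^*)$ with error below $1$ determines this sign. By the total variation bound, any estimator therefore has error at least $1$ with probability at least $0.45$.

It follows that, for some sign and some fixed signals meeting the frequency conditions, this probability is at least $0.4$. Dividing the outputs by $4$ gives the theorem. $\blacksquare$

### A.4 Lemmas for the Estimator

**Lemma A.1 (One step).** *Let $u\sim\mathcal N(0,1)$ and $y=du+\eta$, with $d$ and $\eta$ constant. For all polynomials $f$ and $Q$,*
$$\mathbb E[\phi_f(u,y)Q(u)]=\sum_{l\ge0}\frac{f^{(l)}(d)}{(l!)^2}\,\mathbb E[y^lQ^{(l)}(u)].$$
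*In particular, if $d=d_s$ and $\deg Q\le2$, then $\mathbb E[\phi_k(u,y)Q(u)]=\mathbf 1\{s=k\}\,\mathbb EQ(u)$.*

*Proof.* The derivative of $y^j$ of order $j-l$ in $u$ is $(j!/l!)\,d^{j-l}y^l$. By (2.1) and the Leibniz rule,
$$\frac1{j!}\mathbb E[\mathrm{He}_j(u)\,y^jQ(u)]=\sum_{l\le j}\binom jl\frac{d^{j-l}}{l!}\,\mathbb E[y^lQ^{(l)}(u)].$$
Multiply by $f_j$ and sum over $j$, using $\sum_jf_j\binom jld^{j-l}=f^{(l)}(d)/l!$. For $f=P_k$ and $\deg Q\le2$, only the term $l=0$ remains. $\blacksquare$

**Lemma A.2 (One window).** *Fix $z\in\mathbb C$, a window $(i,t)$, a word $w$ of length $\ell\le L$ and a set $J\subseteq[\ell]$. Let $v=s_{i,t}\cdots s_{i,t+\ell-1}$ and $r=|\{j\in J:v_j\ne w_j\}|$. With the convention $0^0=1$,*
$$\mathbb E\Big[F_{i,t}\prod_{j\in J}\big(z+(1-z)\phi_{w_j}(\bar u_{i,t+j-1},\bar y_{i,t+j-1})\big)\ \Big|\ \mathcal F_{i,t}\Big]=z^r\,(1,g(v)).$$

*Proof.* Drop the index $i$. Condition also on the components of $u_t,\dots,u_{t+\ell-1}$ orthogonal to $v_u$. The variables $\bar u_t,\dots,\bar u_{t+\ell-1}$ remain independent standard Gaussians. Each $\bar y_{t'}$ equals $d_{s_{t'}}\bar u_{t'}$ plus a function of the earlier variables. Each entry $Q$ of $F_{i,t}$ is a polynomial of degree at most $2$ in these variables.

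Integrate the variables one at a time, from the last to the first. At each step, the factors belonging to earlier positions do not involve the current variable, by causality.

At a position outside $J$, integration replaces $Q$ by its average over that variable. At a position $j\in J$, Lemma A.1 shows that it does the same, and that it replaces the $j$-th factor by $z+(1-z)\mathbf 1\{v_j=w_j\}$. The averaged polynomial still has degree at most $2$, so the step can be repeated.

The result is $z^r$ times the conditional mean of $Q$. Averaging over the orthogonal components and using $\mathbb E[y_{t+\ell-1}u_t'\mid\mathcal F_{i,t}]=g(v)$ completes the proof. $\blacksquare$

**Lemma A.3 (Checkpoints).** *Let $w$ be admissible, of length at most $L$. Then $|J(w)|\le h$. An admissible word $v$ of the same length that agrees with $w$ on $J(w)$ equals $w$.*

*Proof.* The word $w$ has at most $L/\tau+1$ switching times. Hence $|J(w)|\le2+L/\tau+2(L/\tau+1)\le7L/\tau$.

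Let $j<j'$ be consecutive checkpoints with $j'>j+1$. Then $j'-j\le\tau$, and $w$ is constant on $[j,j']$, so $v_j=v_{j'}$. If $v$ were not constant there, it would have two switching times in $\{j+1,\dots,j'\}$. These would be less than $\tau$ apart, a contradiction. $\blacksquare$

**Lemma A.4 (Extrapolation).** *The pair $(z,W)$ satisfies $|W|\le e^{\pi\kappa}$. For every integer $r\ge0$,*
$$\big|\mathbb E[Wz^r]-\mathbf 1\{r=0\}\big|\le e^{-\lambda}.$$

*Proof.* The case $\lambda\ge h$ is immediate. Otherwise, define on the unit disc
$$\mathcal H(z)=\frac1{2\pi}\int_{-\theta}^{\theta}\frac{e^{\mathrm i\psi}+z}{e^{\mathrm i\psi}-z}\,d\psi.$$
Then $\mathcal H(0)=\theta/\pi$. The real part of $\mathcal H$ is the Poisson integral of the indicator of the arc $|\omega|<\theta$. It lies in $[0,1]$ and has that indicator as its boundary value. On the arc, the imaginary part has boundary value
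$$\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\theta}^\theta\cot\frac{\omega-\psi}2\,d\psi=\frac1\pi\ln\frac{\sin((\theta+\omega)/2)}{\sin((\theta-\omega)/2)}.$$

The function $\varphi=\exp(\lambda(\pi\mathcal H/\theta-1))$ is bounded and analytic, and $\varphi(0)=1$. Hence
$$\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ir\omega}\varphi(e^{\mathrm i\omega})\,d\omega=\mathbf 1\{r=0\}.$$
By (3.3), $W=(\theta/\pi)\varphi(z)$, so the integral over the arc contributes $\mathbb E[Wz^r]$. Off the arc, $|\varphi|=e^{-\lambda}$. Finally, $|W|\le e^{\pi\lambda/\theta}=e^{\pi\kappa}$. $\blacksquare$

**Lemma A.5 (Gains).** *Under (4.1), with probability at least $1-\delta/3$, the gain estimation does not abort and $\nu\le c_*/(p_{\min}\sqrt{M\delta})\le\Delta/4$.*

*Proof.* By Lemma A.1 with $Q=1$, the summands of $\hat\mu_j$ become martingale differences after subtracting $d_{s_{i,t}}^j$. By (A2), their variances are at most $c_*$. Thus, with probability at least $1-\delta/3$, both $\widehat V_0$ and $\widehat V_1$ are within $\gamma=c_*/\sqrt{M\delta}$ of their means
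$$V_0=\mathsf V\operatorname{diag}(p(k))\mathsf V',\qquad V_1=\mathsf V\operatorname{diag}(p(k)d_k)\mathsf V'.$$
Here $\mathsf V$ is the Vandermonde matrix of the gains.

The gains are $\Delta$-separated points of $[-1,1]$, so $\sigma_K(V_0)\ge p_{\min}/c_*$. By (4.1), $\gamma\le\sigma_K(V_0)/2$, and hence $\widehat V_0$ is positive definite.

The quotient $x'V_1x/x'V_0x$ lies in $[-1,1]$. It therefore differs from $x'\widehat V_1x/x'\widehat V_0x$ by at most $4\gamma/\sigma_K(V_0)$. By the Courant–Fischer theorem, the min-max values of these two quotients are the $d_k$ and the $\hat d_k$. So $\nu\le4\gamma/\sigma_K(V_0)$, and (4.1) makes this at most $\Delta/4$. $\blacksquare$

**Lemma A.6 (Envelope).** *For each admissible word $w$ of length $\ell\le L$ there are variables $U_{i,t}$ with $\mathbb EU_{i,t}^2\le c_*m\,e^{c_*\kappa}$ and $\|Z_{i,t}\|\le U_{i,t}$. Whenever $\nu\le\Delta/4$, they also satisfy*
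$$\|\widehat\Psi_{i,t}(w)F_{i,t}-Z_{i,t}\|\le h\nu\,U_{i,t}.$$

*Proof.* Drop the index $i$. The increasing, $\Delta/2$-separated vectors in $[-2,2]^K$ form a compact convex set. On this set, the coefficients of $P_k$ are bounded Lipschitz functions of the gains. Hence, for a suitable choice of
$$\Phi_t=c_*\exp\big((\bar u_t^2+\|y_t\|_2^2)/64\big)\ge1,$$
we have at time $t$ that $|\phi_k|\le\Phi_t$. If $\nu\le\Delta/4$, we also have $|\hat\phi_k|\le\Phi_t$ and $|\hat\phi_k-\phi_k|\le\nu\Phi_t$. By the Cauchy–Schwarz inequality and (A2), every set $I$ of times satisfies
$$\mathbb E\prod_{t\in I}\Phi_t^8\le c_*^{|I|}.\tag{A.5}$$

For real $\phi$ and $|z|=1$,
$$|z+(1-z)\phi|^2=1+|1-z|^2(\phi^2-\phi).$$
Since $|1-z|\le\theta$, the factor of (3.1) at time $t$ has modulus at most $E_t=1+\theta^2\Phi_t^2$. This holds with the true gains and with the estimated ones. It also holds when $z=0$, because then $\theta=1$. Passing from the true to the estimated gains changes the factor by at most $\theta\nu\Phi_t\le\nu E_t$.

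Lemma A.4 and a telescoping sum now give both pointwise bounds, with
$$U_{i,t}=e^{\pi\kappa}\big(1+\|y_{t+\ell-1}\|_2\|u_t\|_2\big)\prod_{j\in J(w)}E_{t+j-1}.$$

We have $E_t^4\le1+15\theta^2\Phi_t^8$. Expanding the product and applying (A.5) to each term,
$$\mathbb E\prod_{j\in J(w)}E_{t+j-1}^4\le(1+c_*\theta^2)^h\le e^{c_*\kappa}.$$
Also $\mathbb E(1+\|y_{t+\ell-1}\|_2\|u_t\|_2)^4\le c_*m^2$. The Cauchy–Schwarz inequality gives the bound on $\mathbb EU_{i,t}^2$. $\blacksquare$

### A.5 Lemmas for the Lower Bound

We need a random count that is often $0$ or $1$, but whose parity is uncorrelated with every low-degree polynomial in the count.

**Lemma A.7 (Hidden parity).** *For integers $a,r\ge1$ there is a random variable $X\in\{0,\dots,ar^2\}$ such that*
$$\mathbb P(X=0)\ge20^{-a},\qquad\mathbb P(X=1)\ge20^{-a},$$
*and $\mathbb E[(-1)^XQ(X)]=0$ for every polynomial $Q$ of degree less than $ar$.*

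*Proof.* First let $a=1$, and put $\rho=r-1$. Take the $r+1$ nodes $0$ and $1+j^2$ for $0\le j\le\rho$. They are at most $r^2$, and in increasing order they alternate in parity.

The divided difference on these nodes annihilates polynomials of degree less than $r$. Its coefficient at a node $x$ is $1/\prod_{x'\ne x}(x-x')$, and these coefficients alternate in sign. Their normalized absolute values therefore define a law with the required orthogonality.

After multiplication by $(\rho!)^2$, the absolute values are:

- $\prod_{j=1}^\rho(1+j^{-2})^{-1}$ at the node $0$, which lies in $[1/4,1]$ because $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$;
- $1$ at the node $1$;
- $\dfrac{2(\rho!)^2}{(1+j^2)(\rho+j)!\,(\rho-j)!}\le\dfrac2{1+j^2}$ at the node $1+j^2$, for $j\ge1$.

Their sum is at most $5$. So the nodes $0$ and $1$ each have probability at least $1/20$.

For general $a$, let $X$ be a sum of $a$ independent copies. The probability bounds follow at once. A monomial in the copies with total degree less than $ar$ has degree less than $r$ in at least one copy. Its product with $(-1)^X$ therefore has mean zero. $\blacksquare$

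**Lemma A.8 (Indistinguishability).** *Let $b\ge11a$ and $r=\lfloor(b/(11a))^{1/3}\rfloor$. Fix templates in which every full gap has $b$ slots and no other position is a slot. Independently for each full gap, draw $X$ from Lemma A.7, put the letter $2$ in a uniformly random set of $X$ slots, and put the letter $1$ in the others. Then the laws of the data under $\Sigma_+$ and $\Sigma_-$ have total variation distance at most*
$$2NT\cdot2^{-a^{2/3}b^{1/3}/5}.$$

*Proof.* Put $X_{\max}=ar^2$. The choice of $r$ gives
$$X_{\max}\le b,\qquad X_{\max}^2/b\le ar/11,\qquad ar\ge a^{2/3}b^{1/3}/5.\tag{A.6}$$

For each full gap, reveal the sign $\pm(-1)^X$ together with the pairs $(u_t,y_t)$ at its slots. By (A.4), the conditional law of the remaining data is then the same under both systems. The revealed variables are independent across gaps, and there are at most $NT$ gaps. It suffices to bound the distance for one gap by $2\cdot2^{-ar}$.

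Let $\mathbb P_0$ be the law of the $b$ slot samples when all slots are in mode $1$. The likelihood ratio of mode $2$ at slot $j$ is
$$1+\zeta_j=\exp(u_jy_j/2-u_j^2/8).$$
Under $\mathbb P_0$, the $\zeta_j$ are independent and centered, and $\mathbb E\zeta_j^2=\sqrt2-1<1$.

Let $\mathsf S\subseteq[b]$ be the random set of slots in mode $2$. For either value of the revealed sign, the two densities differ by plus or minus
$$Y=\mathbb E_{\mathsf S}\Big[(-1)^X\prod_{j\in\mathsf S}(1+\zeta_j)\Big]=\sum_{I\subseteq[b]}\frac{\mathbb E\big[(-1)^X\binom X{|I|}\big]}{\binom b{|I|}}\prod_{j\in I}\zeta_j.$$
The distance for one gap is therefore $\mathbb E_0|Y|$.

By Lemma A.7, the terms with $|I|<ar$ vanish. The remaining products are orthogonal and have norm at most $1$. Using $\binom{X_{\max}}l/\binom bl\le(X_{\max}/b)^l$ and (A.6),
$$\mathbb E_0Y^2\le\sum_{l=ar}^{X_{\max}}\frac{\binom{X_{\max}}l^2}{\binom bl}\le\sum_{l\ge ar}\frac{(X_{\max}^2/b)^l}{l!}\le\sum_{l\ge ar}\Big(\frac e{11}\Big)^l\le\frac43\cdot4^{-ar}.$$
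Hence $\mathbb E_0|Y|\le2\cdot2^{-ar}$. $\blacksquare$
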